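# Quantum Examples Asymptotically Halve the Optimal Mistake Bound for Prediction under a Known Distribution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li, Long and Srinivasan showed that the best-possible bound on the probability of a mistake, for predicting a $\{0,1\}$-valued function from a class of VC-dimension $d$ after $m$ noise-free random examples, is asymptotic to $d/m$. This holds even if the learner knows the distribution of the examples. We show that, with quantum examples and a known distribution, the best-possible bound is asymptotic to $d/(2m)$ as $m/d\to\infty$. The upper bound comes from a general simulation, which asymptotically halves the sample size in any classical power-law bound for prediction under a known distribution. If the distribution is unknown, the best quantum and classical bounds in terms of $d$ and $m$ are equal. Our general algorithm chooses its measurement after seeing the test point, and we make no claim about its running time. For halfspaces and maximum classes, the same upper bound is achieved by an algorithm that outputs a hypothesis.

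**Key Words and Phrases:** Computational learning, Prediction model, Quantum examples, Sample complexity, VC-dimension.

## I INTRODUCTION

In the prediction model of Haussler, Littlestone and Warmuth [1], a target $f$ belongs to a known class $\mathcal F$ of $\{0,1\}$-valued functions. The learner sees the values of $f$ at $m$ independent points drawn from a distribution $D$, and must guess its value at one more such point. In the quantum version of the model, each of the $m$ examples is replaced by the *quantum example* of Bshouty and Jackson [2],
$$\psi_f=\sum_x\sqrt{D(x)}\,|x,f(x)\rangle .$$
The test point remains classical. Measuring $\psi_f$ yields an ordinary example, so the quantum learner is never worse off.

The One-Inclusion Graph Algorithm [1] makes a mistake with probability at most $d/(m+1)$, where $d$ is the VC-dimension of $\mathcal F$. Li, Long and Srinivasan [3] proved that no classical algorithm improves the leading constant, and their proof applies to algorithms that know $D$.

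Quantum examples can help greatly for particular classes and distributions, such as parities under the uniform distribution. However, Arunachalam and de Wolf [4] proved that they change the sample complexity of PAC learning by at most a constant factor. They did not determine that factor. Larger gains are known when the learner can run a circuit preparing $\psi_f$ together with its inverse [5] (see also [6]), and when the error may be very close to $1/2$ [7]. We know of no earlier improvement on the bound $d/m$ that uses only quantum examples and applies to all classes.

Here we determine the leading constant. As $m/d\to\infty$, the best-possible bounds on the probability of a mistake are asymptotic to the following.

| | $D$ unknown | $D$ known |
|---|---|---|
| classical examples | $d/m$ [1, 3] | $d/m$ [1, 3] |
| quantum examples | $d/m$ (Theorem 10) | $d/(2m)$ (Corollary 8, Theorem 9) |

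Thus, in the worst case, neither quantum examples nor knowledge of the distribution changes the leading term, but together they halve it. The gain is not confined to the hardest problems. For *every* class and known distribution, a classical bound $Am^{-\nu}$ with $\nu>0$ yields the quantum bound $(1+o(1))A(2m)^{-\nu}$.

This gain cannot be obtained by manufacturing classical examples. If two targets disagree with probability $\Delta\in(0,1)$, then their classical samples and their quantum samples both have fidelity $(1-\Delta)^m$. No quantum operation decreases fidelity, so none turns $m$ quantum examples into even $m+1$ classical ones. We use instead the fact that a prediction is a single bit. The main step, Theorem 3, concerns a string of bits, each encoded as one of two pure states with overlap $a$. We show that one measurement can reproduce any one-bit decision made by an observer for whom each bit is erased with probability $a^2$. Actually producing the erased string would require erasure probability $a$ [8].

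For two hypotheses, the gap between $a$ and $a^2$ is familiar from the work of Helstrom [9] and Kennedy [10], and our construction uses the projections from Kennedy's receiver. What we add is that the gap persists for arbitrary decisions about arbitrarily many bits. A factor of two also appears, for membership queries, in van Dam's oracle interrogation [11]. Keeping quantum data until the test point arrives was studied by Gavinsky [12]. Our lower bound for known distributions uses the trees of [3], and their device of revealing all but one step of the target path.

## II PRELIMINARIES

The domain $X$ is countably infinite. The VC-dimension of $\mathcal F\subseteq\{0,1\}^X$ is the largest size of a set on which $\mathcal F$ realizes all labelings. We assume $d\ge1$. Given $D$, write $\Delta(f,g)=D(\{x:f(x)\ne g(x)\})$, so that
$$\langle\psi_f,\psi_g\rangle=1-\Delta(f,g).$$
Constants in $O(\cdot)$ are absolute.

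An *effect* is an operator $E$ with $0\preceq E\preceq I$. A quantum prediction algorithm assigns an effect $E_x$ to each test point $x$, and predicts 1 with probability $\langle\psi_f^{\otimes m},E_x\psi_f^{\otimes m}\rangle$. This covers any sequence of quantum operations that ends with a prediction.

Let $p(\mathcal F,D,m)$ be the infimum, over classical algorithms, of the supremum over $f\in\mathcal F$ of the probability of a mistake. Define $q(\mathcal F,D,m)$ likewise for quantum algorithms. Let $p^*(d,m)$ and $q^*(d,m)$ be the suprema of these quantities over all $D$ and all $\mathcal F$ of VC-dimension $d$. These are the optimal bounds for a known distribution. The optimal bounds $p(d,m)$ and $q(d,m)$ for an unknown distribution are defined in the same way, except that the algorithm may not depend on $D$.

**Lemma 1 ([1, 3])** *For all $d$ and $m$, $p^*(d,m)\le p(d,m)\le d/(m+1)$. As $m/d\to\infty$, $p^*(d,m)\ge(1-o(1))\,d/m$.*

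**Lemma 2 ([13])** *The total variation distance between the binomial distribution with parameters $n,\pi$ and the Poisson distribution with mean $n\pi$ is at most $\pi$.*

We use two standard facts about quantum states (see [14]).

(F1) If two families of unit vectors $(u_f)$ and $(v_f)$ have the same pairwise inner products, then $u_f\mapsto v_f$ extends to an isometry between their spans. Hence a quantum operation, independent of $f$, converts $u_f$ into $v_f$.

(F2) The trace distance $\frac12\|\sigma-\sigma'\|_1$ is convex and does not increase under quantum operations. For pure states $u,v$ it equals $\sqrt{1-|\langle u,v\rangle|^2}$. If a Hermitian operator has its spectrum in an interval of length $s$, its expectations in two states differ by at most $s$ times their trace distance.

The *coherent state* of a real vector $v$ is
$$\operatorname{coh}(v)=e^{-\|v\|^2/2}\bigoplus_{j\ge0}\frac{v^{\otimes j}}{\sqrt{j!}},\qquad\text{so that}\qquad\langle\operatorname{coh}(u),\operatorname{coh}(v)\rangle=e^{-\|u-v\|^2/2}.$$
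For $\lambda>0$, put $\Phi_f^\lambda=\operatorname{coh}(\sqrt\lambda\,\psi_f)$. This is a superposition of quantum samples whose size is Poisson with mean $\lambda$, and
$$\langle\Phi_f^\lambda,\Phi_g^\lambda\rangle=e^{-\lambda\Delta(f,g)}.\tag{1}$$

In proving upper bounds we may assume that $D$ has finite support, and restrict all functions to that support. Indeed, conditioning $D$ on a finite set of probability $1-\eta$ moves the test point by $\eta$ in total variation, a classical sample by at most $m\eta$, and a quantum sample by at most $\sqrt{m\eta}$ in trace distance. We can take $\eta$ as small as we like.

## III THE UPPER BOUND

The factor of two comes from the following theorem.

**Theorem 3** *For $i=1,\dots,s$, let $\phi_{i,0},\phi_{i,1}\in\mathbb C^2$ be unit vectors with $|\langle\phi_{i,0},\phi_{i,1}\rangle|=a_i$. For $y\in\{0,1\}^s$, let $\phi_y=\bigotimes_i\phi_{i,y_i}$. Let $Z(y)$ be obtained from $y$ by independently replacing each $y_i$ with "?" with probability $a_i^2$. Then for every $\alpha:\{0,1,?\}^s\to[0,1]$ there is an effect $E$ such that*
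$$\langle\phi_y,E\phi_y\rangle=\mathbf E\,\alpha(Z(y))\qquad\text{for all }y\in\{0,1\}^s.$$

**Proof:** We show that, for every function $\omega$ from $\{0,1,?\}^s$ to the complex unit circle, there is a *unitary* $U$ with
$$\langle\phi_y,U\phi_y\rangle=\mathbf E\,\omega(Z(y))\qquad\text{for all }y.\tag{2}$$
The theorem follows by choosing $\omega$ with real part $2\alpha-1$ and setting $E=(2I+U+U^*)/4$.

We use induction on $s$. For $s=0$, take $U=\omega$. For $s>0$, let $U_0,U_1,U_?$ be unitaries on the last $s-1$ factors that satisfy (2) for $\omega(0,\cdot)$, $\omega(1,\cdot)$ and $\omega(?,\cdot)$, respectively. Let $P_0$ and $P_1$ be the projections onto $\phi_{1,0}$ and $\phi_{1,1}$. Define
$$U=\bigl(P_1\otimes U_?+(I-P_1)\otimes U_0\bigr)\,\bigl(I\otimes U_?^{-1}\bigr)\,\bigl(P_0\otimes U_?+(I-P_0)\otimes U_1\bigr).$$
Each of the three factors is unitary. Write $\phi_y=\phi_{1,y_1}\otimes v$.

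Suppose $y_1=0$. The product of the last two factors is $P_0\otimes I+(I-P_0)\otimes U_?^{-1}U_1$, which fixes $\phi_y$. So only the first factor matters, and
$$\langle\phi_y,U\phi_y\rangle=a_1^2\langle v,U_?v\rangle+(1-a_1^2)\langle v,U_0v\rangle .$$

Suppose $y_1=1$. The product of the first two factors is $P_1\otimes I+(I-P_1)\otimes U_0U_?^{-1}$, whose adjoint fixes $\phi_y$. So only the last factor matters, and
$$\langle\phi_y,U\phi_y\rangle=a_1^2\langle v,U_?v\rangle+(1-a_1^2)\langle v,U_1v\rangle .$$
In both cases the induction hypothesis gives (2). □

**Lemma 4** *Let $D$ have finite support. Consider any randomized classical algorithm that receives a Poisson number of examples, with mean $2\lambda$, and outputs one bit. There is an effect $E$ such that, for every target $f$, the algorithm outputs 1 with probability exactly $\langle\Phi_f^\lambda,E\Phi_f^\lambda\rangle$.*

**Proof:** Put $a_x=e^{-\lambda D(x)}$. The numbers of occurrences of the various points in the sample are independent Poisson variables, and $x$ is absent with probability $a_x^2$. So the record of which points were seen, with their labels, is distributed as $Z(f)$. Given that this record is $z$, the distribution of the sample does not depend on $f$. Let $\alpha(z)$ be the conditional probability of output 1, and apply Theorem 3 with $\langle\phi_{x,0},\phi_{x,1}\rangle=a_x$. Since $\langle\phi_f,\phi_g\rangle=e^{-\lambda\Delta(f,g)}$, (1) and (F1) allow us to convert $\Phi^\lambda_f$ into $\phi_f$. □

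The learner holds $\psi_f^{\otimes n}$ rather than $\Phi_f^n$. We next show that a rough approximation to $f$ lets it pass from one to the other. The construction is of the kind used to prove local asymptotic normality for quantum states [15].

**Lemma 5** *Let $1\le k\le n$, and suppose that a finitely supported $D$ and a $\{0,1\}$-valued function $h$ are known. From $n+k$ quantum examples of any target $f$, one can prepare a state whose trace distance from $\Phi_f^n$ is at most $\sqrt{5n\Delta(f,h)/k}$.*

**Proof:** Write $\delta_f=\Delta(f,h)$ and $\psi_f=(1-\delta_f)\psi_h+\xi_f$. Then $\xi_f\perp\psi_h$, and
$$\pi:=\|\xi_f\|^2=1-(1-\delta_f)^2\le2\delta_f.$$
The vectors
$$\operatorname{coh}\bigl(\sqrt n(1-\delta_f)\psi_h\bigr)\otimes\operatorname{coh}(\sqrt n\,\xi_f)\tag{3}$$
have the inner products (1) with $\lambda=n$. By (F1) and (F2), it suffices to approximate (3).

Define
$$B_f=\bigoplus_{j=0}^n\binom nj^{1/2}(1-\delta_f)^{n-j}\,\xi_f^{\otimes j}.$$
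By the binomial theorem, $\langle B_f,B_g\rangle=\langle\psi_f,\psi_g\rangle^n$. So we can convert $n$ examples into $B_f$. Let $b_j$ and $b'_j$ be the probabilities of $j$ under the two distributions in Lemma 2. Then
$$\langle B_f,\operatorname{coh}(\sqrt n\,\xi_f)\rangle=\sum_j\sqrt{b_jb'_j}\ge\sum_j\min\{b_j,b_j'\}\ge1-\pi .$$

Measure the other $k$ examples, and let $\hat\delta$ be the fraction on which $h$ is wrong. Then $\mathbf E(\hat\delta-\delta_f)^2\le\delta_f/k$. Prepare $\operatorname{coh}(\sqrt n(1-\hat\delta)\psi_h)\otimes B_f$. Its squared inner product with (3) is at least
$$(1-\pi)^2e^{-n(\hat\delta-\delta_f)^2}\ge1-4\delta_f-n(\hat\delta-\delta_f)^2 .$$
The expectation of the right side is at least $1-5n\delta_f/k$. Now apply (F2) and Jensen's inequality. □

The distance in Lemma 5 is larger than the mistake probability that we are aiming for, so we cannot simply add it to our bound. We therefore modify the predictor so that it seldom departs from $h$, whatever state it is given. The distance is then multiplied by a small number.

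**Lemma 6** *Fix a finitely supported $D$, a function $h$, a number $L>0$, and a predictor given by effects on some Hilbert space. There is a modified predictor, depending only on these, with the following property. Suppose that, for a target $f$, the original predictor errs with probability at most $\beta$ on a pure state $\Phi$. Let $\delta=\Delta(f,h)$. Then on any state within trace distance $\gamma$ of $\Phi$, the modified predictor errs with probability at most*
$$\beta+4\delta\sqrt{(\beta+\delta)/L}+(L+\delta)\gamma .$$

**Proof:** Let $G_x$ be the effect for predicting $1-h(x)$ at $x$. Put
$$W=\sum_xD(x)G_x,\qquad W'=\sum_{x:f(x)\ne h(x)}D(x)G_x .$$
Then $0\preceq W'\preceq W$ and $W'\preceq\delta I$. In any state, the probability of a mistake is $\delta$ plus the expectation of $W-2W'$. In particular, $\langle\Phi,W\Phi\rangle\le\beta+\delta$.

Let $\Pi$ be the spectral projection of $W$ for the interval $[0,L]$. It does not depend on $f$. The modified predictor uses $\Pi G_x\Pi$ in place of $G_x$.

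By Markov's inequality, $\|\Phi-\Pi\Phi\|^2\le(\beta+\delta)/L$. We have $\Pi W\Pi\preceq W$, and
$$|\langle\Pi\Phi,W'\Pi\Phi\rangle-\langle\Phi,W'\Phi\rangle|\le2\delta\|\Phi-\Pi\Phi\|.$$
So on $\Phi$ the modified predictor errs with probability at most $\beta+4\delta\sqrt{(\beta+\delta)/L}$. Finally, $-W'\preceq W-2W'\preceq W$, so the spectrum of $\Pi(W-2W')\Pi$ lies in $[-\delta,L]$. The last term of the bound now comes from (F2). □

We can now compare quantum and classical prediction for an arbitrary class.

**Theorem 7** *Let $\mathcal F$ and $D$ be arbitrary, and let $1\le k\le n$. Let $\beta=\mathbf E\,p(\mathcal F,D,N)$, where $N$ is Poisson with mean $2n$, and let $\rho\ge\max\{\beta,\,p(\mathcal F,D,k)\}$. Then*
$$q(\mathcal F,D,n+4k)\le\beta+O\bigl(\rho\,(n\rho/k)^{1/6}\bigr).$$

**Proof:** As explained in Section II, we may assume that $D$ has finite support. After increasing $\beta$ and $\rho$ by an arbitrarily small amount, we may also assume that they are positive and that classical algorithms achieve them. Put $\gamma_0=\sqrt{n\rho/k}$. If $\gamma_0>1$, the classical algorithm for $k$ examples already satisfies the bound. So suppose $\gamma_0\le1$.

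Measure three groups of $k$ examples. For each group, run the classical algorithm at every point of the support. This gives independent random functions $h_1,h_2,h_3$ with $\mathbf E\,\Delta(f,h_i)\le\rho$. Let $h$ be their pointwise majority, and let $\delta=\Delta(f,h)$. Wherever $h$ is wrong, at least one of the two most accurate $h_i$ is wrong. So $\delta$ is at most twice the median of the $\Delta(f,h_i)$, and $\mathbf{Pr}(\delta>s)\le3(2\rho/s)^2$ for all $s>0$. Integrating,
$$\mathbf E\,\delta=O(\rho),\qquad\mathbf E\,\delta^{3/2}=O(\rho^{3/2}).\tag{4}$$

Applying Lemma 4 separately for each test point gives a predictor that errs with probability at most $\beta$ on $\Phi_f^n$, for every $f\in\mathcal F$. Modify it as in Lemma 6, with $L=\rho\gamma_0^{-2/3}$. Run it on the state that Lemma 5 prepares from the remaining $n+k$ examples. Given $h$, the probability of a mistake is at most
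$$\beta+4\delta\sqrt{(\beta+\delta)/L}+(L+\delta)\sqrt{5n\delta/k}.$$
By (4), and since $\beta\le\rho\le L$, the expectation of this is at most
$$\beta+O\bigl(\rho^{3/2}L^{-1/2}+L\gamma_0\bigr)=\beta+O(\rho\gamma_0^{1/3}).\qquad\square$$

**Corollary 8** *(a) If $m/d$ is sufficiently large, then*
$$q^*(d,m)\le\frac d{2m}\Bigl(1+O\bigl((d/m)^{1/14}\bigr)\Bigr).$$
*(b) Fix any $\mathcal F$, $D$ and $A,\nu>0$. If $p(\mathcal F,D,m)\le(1+o(1))Am^{-\nu}$ as $m\to\infty$, then $q(\mathcal F,D,m)\le(1+o(1))A(2m)^{-\nu}$.*

**Proof:** (a) Let $t=m/d$, $k=\lfloor mt^{-1/14}\rfloor$ and $n=m-4k$. By Lemma 1,
$$\beta\le\mathbf E\,\frac d{N+1}\le\frac d{2n}=\frac d{2m}\bigl(1+O(t^{-1/14})\bigr),$$
and we may take $\rho=d/k=O(t^{-13/14})$. Then $n\rho/k=O(t^{-6/7})$, so the last term in Theorem 7 is $O(t^{-15/14})$.

(b) Fix $\epsilon\in(0,1/5)$, and let $k=\lfloor\epsilon m\rfloor$ and $n=m-4k$. By the Chernoff bound for $N$, we have $\beta\le(1+o(1))A(2n)^{-\nu}$. We may take $\rho$ to be a constant multiple of $m^{-\nu}$, so the last term in Theorem 7 is $o(m^{-\nu})$. Let $m\to\infty$, and then $\epsilon\to0$. □

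## IV THE LOWER BOUNDS

We first show that the factor of two cannot be improved.

**Theorem 9** *If $m/d$ is sufficiently large, then*
$$q^*(d,m)\ge\frac d{2m}\left(1-O\left(\frac{(\ln\ln(m/d))^2}{\ln(m/d)}\right)\right).$$

**Proof:** Let $t=m/d$ and $\lambda=m+m^{2/3}$. A learner holding $\Phi_f^\lambda$ can measure the number of examples in it. It obtains at least $m$ copies of $\psi_f$, except with probability at most $\exp(-m^{1/3}/4)=O(m^{-2})$. So it suffices to prove the bound for a learner that is given $\Phi_f^\lambda$.

Set
$$b=\lceil\ln t\rceil+1,\qquad\ell=\left\lfloor\frac{\ln t}{2\ln b}\right\rfloor,\qquad\theta=\frac{\ln\ln t}{\ell},\qquad w=\frac\theta{2\lambda}.$$
Note that $\theta=O((\ln\ln t)^2/\ln t)$. Following [3], take $d$ disjoint complete $b$-ary trees of height $\ell$. A member of $\mathcal F$ is the indicator function of a union of $d$ root-to-leaf paths, one in each tree. No two nodes of one tree are shattered, while a set containing one child of each root is shattered. So $\mathcal F$ has VC-dimension $d$.

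Let $D$ give weight $w$ to each node other than a root. These weights total at most $2db^\ell w\le\theta/\sqrt t<1$. Put the remaining weight on one of the roots. Choose the target at random, by choosing each step of each path independently and uniformly from $\{1,\dots,b\}$.

We need a bound for one testing problem. Suppose that $u_1,\dots,u_b$ are unit vectors whose pairwise inner products all equal $a\in(0,1)$. We claim that, for every effect $E$,
$$M:=\langle u_1,(I-E)u_1\rangle+\sum_{i=2}^b\langle u_i,Eu_i\rangle\ \ge\ a-\frac2{b-1}.\tag{5}$$
To see this, let $v=(b-1)^{-1/2}\sum_{i\ge2}u_i$. Then $\|v\|^2=1+(b-2)a$ and $\langle u_1,v\rangle=a\sqrt{b-1}$. By the Cauchy–Schwarz inequality, $\langle v,Ev\rangle\le\sum_{i\ge2}\langle u_i,Eu_i\rangle$. Since $E^2\preceq E$ and $(I-E)^2\preceq I-E$, it follows that $\|(I-E)u_1\|^2+\|Ev\|^2\le M$. Therefore
$$a\sqrt{b-1}=\langle(I-E)u_1,v\rangle+\langle u_1,Ev\rangle\le\sqrt M\,\sqrt{\|v\|^2+1}.$$
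Hence $M\ge(b-1)a^2/(2+(b-1)a)\ge a-2/(b-1)$, proving (5).

Now let the test point be a node $x$ at depth $j\ge1$. Reveal to the learner all the steps of all the paths, except for the $j$th step in the tree containing $x$. With probability $b^{-(j-1)}$, the path in that tree passes through the parent of $x$. In this case $b$ equally likely targets remain, and exactly one of them has $f(x)=1$. Any two of them disagree on exactly $2(\ell-j+1)$ nodes. By (1), their states have inner product $e^{-\theta(\ell-j+1)}$. So (5) shows that the probability of a mistake at $x$ is at least
$$b^{-j}\left(e^{-\theta(\ell-j+1)}-\frac2{b-1}\right).$$
There are $db^j$ nodes at depth $j$, each of weight $w$. The overall probability of a mistake is thus at least
$$dw\sum_{i=1}^\ell\left(e^{-\theta i}-\frac2{b-1}\right)=\frac d{2\lambda}\left(\frac{\theta}{e^\theta-1}\bigl(1-e^{-\theta\ell}\bigr)-\frac{2\theta\ell}{b-1}\right).$$
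Here $\theta/(e^\theta-1)=1-O(\theta)$, $e^{-\theta\ell}=1/\ln t$, $\theta\ell/(b-1)\le(\ln\ln t)/\ln t$, and $\lambda\le m(1+t^{-1/3})$. This proves the bound for a random target, and hence for the worst one. □

Next we show that knowledge of $D$ is necessary for the gain. The proof uses the standard observation that unknown random tags destroy interference between the points that carry them.

**Theorem 10** *For all $d,m\ge1$, $q(d,m)=p(d,m)$.*

**Proof:** Measuring the examples shows that $q(d,m)\le p(d,m)$. For the converse, fix $\mathcal F$ of VC-dimension $d$, a positive integer $R$, and $\eta>0$. Let $Y=X\times\{1,\dots,R\}$, and choose positive integers $K_y$ with $\sum_{y\in Y}K_y^{-1/2}\le\eta$. Consider the countable domain
$$X'=\{(y,i):y\in Y,\ 1\le i\le K_y\}.$$
Regard each $f\in\mathcal F$ as a function on $X'$ that depends only on the coordinate in $X$. This does not change the VC-dimension. So some quantum algorithm $\mathcal A$ errs with probability at most $q(d,m)+\eta$ for all these targets and all distributions on $X'$.

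We build a classical algorithm for $\mathcal F$ that does not use $D$. It extends each of its $m+1$ points to an element of $Y$, choosing the second coordinates independently and uniformly. If these elements are not distinct, which has probability at most $m^2/R$, it guesses. Otherwise it attaches to each element $y$ an independent uniform tag from $\{1,\dots,K_y\}$. It then predicts with the probabilities that $\mathcal A$ would use, given the tagged test point and the uniform superposition of all orderings of the $m$ tagged, labeled examples.

To analyze this algorithm, fix $f$ and $D$. Let $\bar D(x,r)=D(x)/R$. Choose independent uniform tags $\tau(y)$ for all $y\in Y$, and let $D_\tau$ give weight $\bar D(y)$ to $(y,\tau(y))$. We compare the input simulated above with the true input of $\mathcal A$ under $D_\tau$, averaged over $\tau$.

Condition on the element $y_0\in Y$ underlying the test point. Delete from the quantum sample all terms in which an element of $Y$ is repeated or $y_0$ occurs. These terms have total squared norm at most $m^2/R$, so the density operator changes by at most $2m/\sqrt R$ in trace norm. What remains is
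$$\sum_T\sqrt{\mu(T)}\,v_T,\qquad\mu(T)=m!\prod_{y\in T}\bar D(y).$$
Here $T$ ranges over the $m$-element subsets of $Y\setminus\{y_0\}$, and $v_T$ is the uniform superposition of the orderings of $T$, with tags and labels.

Consider a cross term $v_Tv_{T'}^*$ with $T\ne T'$. Different assignments of tags to $T$ give orthogonal vectors $v_T$. So averaging over the tags in the symmetric difference $T\triangle T'$, which does not contain $y_0$, reduces the trace norm of this term to
$$\kappa(T,T')=\prod_{y\in T\triangle T'}K_y^{-1/2}.$$
Since $\sqrt{\mu(T)\mu(T')}\le(\mu(T)+\mu(T'))/2$, the averaged cross terms have total trace norm at most
$$\sum_T\mu(T)\sum_{T'\ne T}\kappa(T,T')\le\prod_y\bigl(1+K_y^{-1/2}\bigr)-1\le e^\eta-1 .$$
The diagonal terms are exactly the input that the classical algorithm simulates when it does not guess. So that algorithm errs with probability at most
$$q(d,m)+\eta+2m/\sqrt R+(e^\eta-1)+m^2/R .$$
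Let $R\to\infty$ and $\eta\to0$. □

## V ALGORITHMS THAT OUTPUT A HYPOTHESIS

The effects that Section III assigns to different test points need not be jointly measurable. For some classes, however, one measurement serves all test points.

A *representation scheme of size $d$* for a class $\mathcal F$ on a finite set $V$ consists of a set $\mathcal C\subseteq\{0,1\}^V$ and, for each $c\in\mathcal C$, a set $r(c)\subseteq V$ with $|r(c)|\le d$. We require that, for every $f\in\mathcal F$ and $S\subseteq V$, there be exactly one $c\in\mathcal C$ such that $r(c)\subseteq S$ and $c$ agrees with $f$ on $S$. This is the property of the representation maps of Kuzmin and Warmuth [16] that we need. Here are three examples.

- A class $\mathcal C$ of VC-dimension $d$ on $V$ is *maximum* if $|\mathcal C|=\sum_{i\le d}\binom{|V|}i$. By [17, Theorem 5.1], there is then a bijection $r$ from $\mathcal C$ to the sets of size at most $d$ such that distinct $c,c'$ differ somewhere on $r(c)\cup r(c')$. The concepts with $r(c)\subseteq S$ have distinct restrictions to $S$, and by the Sauer–Shelah lemma these are all the restrictions. So maximum classes and their subclasses have schemes of size $d$.
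- Halfspaces on a finite subset of $\mathbb R^{d-1}$ form a subclass of a maximum class of VC-dimension at most $d$. To see this, perturb the corresponding hyperplanes in the parameter space $\mathbb R^d$ into general position (see [17, Section 3]).
- The class in Theorem 9 has a scheme of size $d$. Let $\mathcal C$ consist of the unions of one root-to-node path from each tree, and let $r(c)$ be the set of last nodes of these paths, omitting roots.

**Theorem 11** *Suppose that $\mathcal F$ has VC-dimension at most $d$, and that its restriction to each finite set has a representation scheme of size $d$. Let $D$ be known and let $t=m/d$ be sufficiently large. Then there is an algorithm that uses $m$ quantum examples and outputs a classical hypothesis $\hat f$ such that, for every $f\in\mathcal F$ and $\epsilon>0$,*
$$\mathbf E\,\Delta(f,\hat f)\le B,\qquad\mathbf{Pr}\bigl(\Delta(f,\hat f)>(1+\epsilon)B\bigr)\le\bigl((1+\epsilon)e^{-\epsilon}\bigr)^d+O(t^{-1/14}),$$
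*where $B=\frac d{2m}\bigl(1+O(t^{-1/14})\bigr)$.*

**Proof:** Assume that $D$ has finite support, and fix a scheme on it. For $f\in\mathcal F$ and $\lambda>0$, define $u_f^\lambda\in\mathbb R^{\mathcal C}$ by
$$u_f^\lambda(c)=\mathbf 1[c=f\text{ on }r(c)]\;e^{-\lambda\Delta(f,c)}\prod_{x\in r(c)}\sqrt{1-e^{-2\lambda D(x)}}.$$
Given $f,g\in\mathcal F$, form $S$ by including each $x$ with $f(x)=g(x)$ independently with probability $1-e^{-2\lambda D(x)}$. We have
$$\Delta(f,c)+\Delta(g,c)=\Delta(f,g)+2D(\{x:f(x)=g(x)\ne c(x)\}),$$
and therefore
$$u_f^\lambda(c)\,u_g^\lambda(c)=e^{-\lambda\Delta(f,g)}\,\mathbf{Pr}\bigl(r(c)\subseteq S\text{ and }c=f\text{ on }S\bigr).$$
These probabilities sum to 1 over $c$. So $\langle u_f^\lambda,u_g^\lambda\rangle=e^{-\lambda\Delta(f,g)}$, and (F1) converts $\Phi_f^\lambda$ into $u_f^\lambda$.

Measuring $u_f^\lambda$ in the standard basis gives a random $c\in\mathcal C$. For $0<s<1$ and $z\ge0$, concavity gives $1-e^{-sz}\ge s(1-e^{-z})$. Hence
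$$\mathbf E\,e^{2\lambda(1-s)\Delta(f,c)}\le s^{-d}\|u_f^{s\lambda}\|^2=s^{-d}.$$
Apply Jensen's inequality with $s\to1$, and Markov's inequality with $s=1/(1+\epsilon)$. This gives
$$\mathbf E\,\Delta(f,c)\le\frac d{2\lambda},\qquad\mathbf{Pr}\left(\Delta(f,c)>\frac{(1+\epsilon)d}{2\lambda}\right)\le\bigl((1+\epsilon)e^{-\epsilon}\bigr)^d.\tag{6}$$

Now repeat the proof of Theorem 7 with $\lambda=n$, $\beta=d/(2n)$, and $k,n,\rho$ as in Corollary 8(a). Follow Lemma 5 by the conversion above, and use the predictor that measures $c$ and predicts $c(x)$. In Lemma 6, applied with $\Phi=u_f^n$, the operator $W$ is now diagonal with entries $\Delta(c,h)$. So the modified predictor uses the single hypothesis
$$\hat f=\begin{cases}c&\text{if }\Delta(c,h)\le L,\\ h&\text{otherwise.}\end{cases}$$
The bound on the expectation follows as before.

For the tail bound, recall that $\gamma_0=O(t^{-3/7})$. By Lemma 5 and (4), replacing the prepared state by $u_f^n$ changes probabilities by $O(\gamma_0)$. On $u_f^n$, the probability that $\Delta(c,h)>L$ is at most $\mathbf E(\beta+\delta)/L=O(\gamma_0^{2/3})$. Combining these two estimates with (6) completes the proof. □

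By Theorem 9 and the third example above, the constant $1/2$ in the bound on the expected error is the best possible for classes with such schemes. We do not know whether, for a known distribution, this constant can be attained for every class of VC-dimension $d$ by an algorithm that outputs a classical hypothesis.
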